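# Instance-optimal estimation of quantum entropies: an adaptive spectral cutoff with a certified tail

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case number of copies needed to estimate the entropy of a quantum state is known, but individual states can be much easier. Kato et al. adapt to the state by finding a spectral cutoff below which the eigenvalues are negligible. In this work, we determine how far adaptivity can go. For the von Neumann entropy and for the Rényi entropy of each order $\alpha>0$, we give one algorithm that needs no prior information about the state. On every state, it is within a polylogarithmic factor of the best correct algorithm designed for that state's spectrum, up to an inverse-polylogarithmic relative slack in the accuracy. Its first stage finds the cutoff that the available copies can resolve. Its second stage bounds the contribution of the unresolved eigenvalues by a linear program on their moments. Optimality rests on a moment-matching lemma for arbitrary fixed spectra. As an application, a rank-deficient state of rank $r$ with $k$ distinct nonzero eigenvalues of comparable size and multiplicity costs $\tilde\Theta(r^{2-2/(2k+1)})$ copies at small constant accuracy. The rank, the minimum eigenvalue and the cutoff therefore do not determine the cost.

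## I. Introduction

### A. Background

Entropies are among the most basic nonlinear properties of a quantum state. The cost of estimating them from copies of a $d$-dimensional state has been studied mainly in the worst case [2]. That question is now settled: at constant accuracy, the von Neumann entropy takes $\tilde\Theta(d^2)$ copies [3, 4]. Since $d$ is exponential in the number of qubits, this says little about the states one can hope to study in practice.

Kato, Tanji, Harada, Wada, Ito and Yamamoto [1] proposed to let the state set the cost. Their algorithm finds a cutoff $\hat\lambda_\eta$ such that the eigenvalues below it have total weight at most $\eta$, where $\eta$ equals the accuracy $\varepsilon$ up to logarithms. It discards those eigenvalues and estimates the von Neumann entropy from $\tilde O(\hat\lambda_\eta^{-2}\varepsilon^{-2})$ copies, without knowing the rank or the minimum eigenvalue.

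Their work raises two questions. How many copies does a given state really require? Can a single algorithm attain that number on every state?

### B. Summary of the work

We answer both questions up to polylogarithmic factors and a small slack in the accuracy.

Consider the states whose spectra cannot be distinguished from that of $\rho$ with $n$ copies. If their entropies spread over more than $2\varepsilon$, every correct algorithm needs $\Omega(n)$ copies on $\rho$ in an unknown basis. Theorem 3 shows that this is the only obstruction. One algorithm matches it on every state, for each fixed order $\alpha>0$. This includes the orders $\alpha<1$, for which adaptive estimation was left open in Ref. [1].

The algorithm keeps the two-stage design of Ref. [1], but uses the cutoff differently. The cutoff is placed at the finest scale that the copies can resolve, even if most of the weight lies below it. The eigenvalues below it are constrained through their moments, which yields a confidence interval for the entropy.

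The main task is to show that every value in this interval is nearly attained by a state indistinguishable from $\rho$. For this we prove that fixed spectra of small eigenvalues with nearly equal moments are indistinguishable (Lemma 7). The proof exchanges eigenvalues one at a time and stores the resulting moment errors in a few auxiliary complex eigenvalues.

### C. Relation to prior works

The optimal worst-case rate for the von Neumann entropy is due to Chen, Gao and Wang [3] and Wang [4]. Nearly optimal worst-case rates for Rényi entropies appear in Refs. [4, 5]. The lower bounds of Wang [4] and of Fanizza, O'Donnell and Wadhwa [6] compare two specially constructed random ensembles. We need a lower bound at a prescribed, arbitrary spectrum.

We take the variance decomposition of polynomial estimators from Ref. [3], which builds on quantum U-statistics [7]; see also Ref. [8]. Fitting small probabilities to moments by linear programming comes from classical distribution estimation [10, 11], and moment fitting has been used for quantum spectra [8, 9]. Lemma 7 plays the role that Ref. [12] plays for classical distributions. Lemma 6 is a second-moment computation in the spirit of the quantum Ingster–Suslina method [14].

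Instance-optimal bounds are known for identity testing [13], quantum state certification [14] and sequential mean estimation [16]. Our benchmark is a local modulus of continuity, as in the theory of adaptive confidence intervals [15]. For Shannon entropy, Hao and Orlitsky [17] compete on each instance with the plug-in estimator. To our knowledge, no earlier estimator of a quantum entropy is known to compete on each spectrum with all correct algorithms.

## II. Preliminary

### A. Problem setup

Fix $\alpha>0$. Let $\rho$ be a state of known dimension $d\ge2$, with eigenvalues $\lambda_1,\dots,\lambda_d$ including zeros. As in Ref. [1], let $C(x)=\sum_{\lambda_i\le x}\lambda_i$. We write $I$ for a random index with $\Pr[I=i]=\lambda_i$, and $p_j$ for the $j$th power sum of a list.

The target is $S_\alpha(\rho)=(1-\alpha)^{-1}\log\operatorname{tr}\rho^\alpha$, with $S_1(\rho)=-\operatorname{tr}\rho\log\rho$. It is a monotone function of $\Phi(\rho)=\operatorname{tr}\varphi(\rho)$, where

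$$\varphi(x)=x\log x\quad(\alpha=1),\qquad \varphi(x)=\frac{x^\alpha}{\alpha(\alpha-1)}\quad(\alpha\ne1).$$

In both cases $\varphi''(x)=x^{\alpha-2}$.

An algorithm may request copies adaptively, at least one in total, and perform arbitrary joint measurements. We count copies only. It is *$\varepsilon$-correct* if, on every $d$-dimensional state, it returns $S_\alpha$ within $\varepsilon$ with probability at least $2/3$.

Constants in $O(\cdot)$, and small constants $c>0$, depend only on $\alpha$. A tilde hides powers of $\log(2d/\varepsilon)$.

### B. Weak Schur sampling

Weak Schur sampling measures the projectors $\Pi_Y$ onto the isotypic components of the tensor power, indexed by Young diagrams $Y$ [18]. For a complex matrix $X$ with eigenvalue list $x$, define

$$P_X(Y)=P_x(Y)=\frac{e^{-\operatorname{tr}X}}{|Y|!}\operatorname{tr}[\Pi_YX^{\otimes|Y|}]=e^{-p_1(x)}\frac{\dim Y}{|Y|!}\,s_Y(x).$$

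Here $s_Y$ is the Schur polynomial and $\dim Y$ is the dimension of the symmetric-group representation. Thus $P_{n\rho}$ is the law of the outcome on a Poisson$(n)$ number of copies. In general $P_x$ is a complex measure. It is an entire function of $x$ in the $\ell^1$ norm $\|\cdot\|$, and zero entries of $x$ do not affect it.

Define a convolution by

$$(\delta_{Y_1}*\delta_{Y_2})(Y)=\frac{c^Y_{Y_1Y_2}\dim Y}{\binom{|Y|}{|Y_1|}\dim Y_1\dim Y_2},$$

where $c^Y_{Y_1Y_2}$ are the Littlewood–Richardson coefficients. This is a probability distribution, by the dimension formula for an induced representation. The convolution is a rescaling of the product of symmetric functions, so it is commutative and associative. The branching rule for $s_Y(x,y)$ gives the first of the two facts we need:

$$P_{(x,y)}=P_x*P_y,\qquad \|P*Q\|\le\|P\|\,\|Q\|.\tag{1}$$

### C. Polynomial-based estimation

Let $N$ be a batch size and let $K=\lceil A\log(dN)\rceil$, where $A=A(\alpha)$ is sufficiently large. We always assume $N\ge K^{30}$. The notation $f\lesssim g$ means $f\le K^{O(1)}g$.

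For a scale $s\in(0,1]$, put

$$\kappa(s)=\frac1s+\sum_i\frac{\lambda_i}{(\lambda_i+s)^2},\qquad W_p(s)=\Big(\sum_i\lambda_i(\lambda_i+s)^{p(\alpha-2)}\Big)^{1/p}.$$

Set $W=W_p$, with $p=1$ if $\alpha\le2$ and $p=2$ otherwise. Then $W\ge W_1\ge\frac14\sum_i\lambda_i^{1+\alpha}\ge d^{-\alpha}/4$.

An entire function $h$, real on the real line, has *type $(s,\beta)$ with constant $B$* if

$$|h(z)|\le Bs^\beta e^{5|z|/s}\ \ (z\in\mathbb C),\qquad |h(z)|\le B(s+|z|)^\beta\ \ (|\arg z|\le1/K,\ |z|\le N).$$

Let $F(x)=\sum_{k\le N}f_kx^k$ be its Taylor polynomial of degree $N$. On $N$ copies, measure $df_0+\sum_{k\ge1}f_k\bar C_k$, where $\bar C_k$ is the average of all $k$-cycles. This observable is a function of the weak Schur sampling outcome, and its value $Z$ has mean $\operatorname{tr}F(\rho)$.

**Lemma 1 (Polynomial estimation).** *Suppose that $\kappa(s)\le8N/K^{10}$.*

*(i) If $h$ has type $(s,0)$ with $B=O(1)$, then $\mathbb E(Z-\operatorname{tr}h(\rho))^2=O(K^{-4})$.*

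*(ii) If $h$ has type $(s,\alpha)$ with $B\lesssim1$, then $Z-\operatorname{tr}h(\rho)$ is distributed as $Z_1+Z_2$. Here $Z_1$ is the centered mean of $N$ independent copies of $F'(\lambda_I)$, and $(\mathbb EZ_2^2)^{1/2}\lesssim W(s)/N$. Moreover, $|F'(x)|\lesssim(s+x)^{\alpha-1}$ and $|F'(x)-h'(x)|\le B2^{-N}$ on $[0,1]$.*

The proof is in Appendix A. To *measure* $\operatorname{tr}h(\rho)$ in case (i) will mean to take the median of $O(\log(N/\vartheta))$ outcomes on fresh copies. For large $A$, this achieves any prescribed constant accuracy, $0.1$ by default, except with probability $\vartheta/N^3$.

## III. Results overview

### A. The cost of a given spectrum

Let $\mathrm{OPT}(\rho,\varepsilon)$ be the infimum, over all $\varepsilon$-correct algorithms, of the expected number of copies used on $U\rho U^\dagger$ with $U$ Haar random. The competing algorithm may be designed for the spectrum of $\rho$, but it must remain correct on all other states.

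The random basis cannot be dropped. A competitor that also knew the eigenvectors could certify $\rho$ with $\tilde O(d)$ copies at constant accuracy [19] and output $S_1(\rho)$. No single algorithm can match this on all states [4].

Define the set of indistinguishable states

$$\mathcal B_n(\rho)=\{\sigma\text{ a state on }\mathbb C^d:\ \|P_{n\sigma}-P_{n\rho}\|\le1/20\}.$$

Let $n^*(\rho,\varepsilon)$ be the least integer $n\ge1$ for which $S_\alpha(\mathcal B_n(\rho))$ has diameter at most $2\varepsilon$.

**Lemma 2 (Lower bound).** *If $n>200\,\mathrm{OPT}(\rho,\varepsilon)$, then $S_\alpha(\mathcal B_n(\rho))$ has diameter at most $2\varepsilon$. Hence $n^*(\rho,\varepsilon)=O(\mathrm{OPT}(\rho,\varepsilon))$.*

*Proof.* Take an $\varepsilon$-correct algorithm whose average cost at $\rho$ is at most $n/200$. Draw a Poisson$(n)$ number of copies and rotate them by a common Haar unitary. Run the algorithm, aborting if the copies run out. On $\rho$, Markov's and Chebyshev's inequalities bound the probability of aborting by $1/100+4/n\le0.03$.

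By Schur–Weyl duality, the output law on any $\sigma$ is the image of $P_{n\sigma}$ under a fixed Markov kernel. So for $\sigma\in\mathcal B_n(\rho)$, the run on $\rho$ returns a number farther than $\varepsilon$ from $S_\alpha(\sigma)$ with probability at most $1/3+1/40$. Since $0.03+2(1/3+1/40)<1$, for any two such states some output is within $\varepsilon$ of both entropies. ∎

Our main result is the converse, achieved by one algorithm.

**Theorem 3 (Instance-optimal entropy estimation).** *Fix $\alpha>0$. There is an algorithm that, given $d$, $\varepsilon\in(0,1]$, $\vartheta\in(0,1/3]$ and copies of an unknown state $\rho$, returns $S_\alpha(\rho)$ within $\varepsilon$ with probability at least $1-\vartheta$. For every $\rho$ and every $\gamma\in(0,1/2]$, its expected number of copies is at most*

$$n^*\big(\rho,(1-\gamma)\varepsilon\big)\cdot\Big(\frac{\log(2d/\varepsilon)}{\gamma}\Big)^{O(1)}\log\frac1\vartheta .$$

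*By Lemma 2, the same bound holds with $\mathrm{OPT}$ in place of $n^*$.*

The algorithm does not depend on $\gamma$, and the slack matters only for exceptional accuracies. Indeed, $\log\mathrm{OPT}$ is monotone in $\varepsilon$ and is $O(\log(2d/\varepsilon))$ by Ref. [2]. Hence, for each $\rho$, we have $\mathrm{OPT}(\rho,(1-\gamma)\varepsilon)\le2\,\mathrm{OPT}(\rho,\varepsilon)$ outside a fraction $O(\gamma\log(2d/\varepsilon_0))$ of any range $[\varepsilon_0/2,\varepsilon_0]$.

### B. Two-stage framework

The algorithm runs one round for each power of two $N$ with $N\ge K^{30}$, in increasing order.

- **Stage 1 (Identification).** Find a cutoff $t$ with $\kappa(t)=\Theta(N/K^{10})$.
- **Stage 2 (Estimation).** Compute an interval $J_{\rm bulk}$ for the contribution of the resolved eigenvalues to $\Phi(\rho)$, and an interval $J_{\rm tail}$ for the rest.
- **Stopping rule.** If $J=J_{\rm bulk}+J_{\rm tail}$ corresponds to an interval of entropies of length at most $2\varepsilon$, return the midpoint of that interval.

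Sections IV and V describe the stages, and Section VI proves optimality. Table I lists the examples of Section VII.

| Spectrum of rank $r$ | Cutoff bound [1] | $\mathrm{OPT}$ and this work |
|---|---|---|
| Maximally mixed, $r=d$ | $r^2$ | $r$ |
| Flat, $r\le d/2$ | $r^2$ | $r^{4/3}$ |
| $k$ levels, $r\le d/2$ | $r^2$ | $r^{2-2/(2k+1)}$ |

*Table I. Copies for the von Neumann entropy at small constant accuracy, up to logarithmic factors.*

## IV. Identification algorithm for the spectral cutoff

Let $u(z)=(1-e^{-z})^2/z$. The function $u(z/s)$ has type $(s,0)$ with constant $O(1)$.

> **Algorithm 1 (Cutoff search).** For $s=1,\frac12,\frac14,\dots$:
> 1. Measure $\operatorname{tr}u(\rho/s)$, obtaining $\hat U$.
> 2. Set $\hat\kappa(s)=(1+\max\{\hat U,0\})/s$.
> 3. If $\hat\kappa(s)\ge N/K^{10}$, return $t=s$.

**Lemma 4 (Cutoff search).** *Algorithm 1 takes $O(K)$ steps. Except with probability $O(K\vartheta/N^3)$,*

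$$\frac N{4K^{10}}\le\kappa(t)\le\frac{8N}{K^{10}},\qquad \frac1N\le t\le\frac{3K^5}{\sqrt N},\qquad C(x)\le Nx^2\ \ (x\ge t).\tag{2}$$

*Proof.* The step bound follows from $\hat\kappa(s)\ge1/s$. For $y\ge0$ we have $y/(1+y)^2\le u(y)\le4y/(1+y)^2$. An accurate measurement therefore gives $0.9\kappa(s)\le\hat\kappa(s)\le4\kappa(s)$.

Also $\kappa(1)\le2$ and $\kappa(s/2)\le4\kappa(s)$. By induction, each scale visited satisfies the hypothesis of Lemma 1, provided the earlier measurements were accurate. This proves the bounds on $\kappa(t)$. The others follow from $1/t\le\kappa(t)\le2/t^2$ and $C(x)\le4x^2\kappa(t)$. ∎

## V. Estimation with a certified tail

Assume (2). Put $T=12Kt$, and evaluate $W$ and $W_p$ at $s=t$ from now on.

### A. Splitting the spectrum

Let $\pi_k(z)=z^ke^{-z}/k!$ and define

$$\chi(z)=\sum_{k=0}^{4K}\pi_k(z/t),\qquad g_j(z)=(z/T)^j\chi(z)\quad(0\le j\le K).$$

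Each $g_j$ is a combination of the functions $\pi_k(z/t)$, $k\le5K$, with coefficients in $[0,1]$. Since $|\pi_k(z)|=\pi_k(\operatorname{Re}z)/\cos^k(\arg z)$ for $\operatorname{Re}z>0$, it has type $(t,0)$ with constant 2. Poisson tail bounds give

$$0\le1-\chi(x)\le e^{-K}\ \ (0\le x\le Kt),\qquad 0\le g_j(x)\le e^{-K}\ \ (x\ge T).\tag{3}$$

Next we approximate $\varphi$ by an entire function. With $k=\lfloor\alpha\rfloor+1$, let

$$\psi(z)=\begin{cases}\displaystyle z\int_0^{1/t}\frac{e^{-v}-e^{-vz}}v\,dv,&\alpha=1,\\[2ex]\displaystyle\frac{z^k}{\alpha(\alpha-1)\Gamma(k-\alpha)}\int_0^{1/t}v^{k-\alpha-1}e^{-vz}\,dv,&\alpha\ne1.\end{cases}$$

Extending the integral to infinity gives $\varphi$. So on $[Kt,1]$ we have $|\psi-\varphi|=O(e^{-K})$ and $|\psi'-\varphi'|=O(Ne^{-K})$. Bounding the integrands gives $|\psi(z)|=O(Kt^\alpha e^{2|z|/t})$ everywhere, and $|\psi(z)|=O(K|z|^\alpha)$ for $|\arg z|\le1/K$, $|z|\le N$.

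Therefore $h=(1-\chi)\psi$ has type $(t,\alpha)$ with constant $O(K)$. By (3) and $\chi'(x)=-\pi_{4K}(x/t)/t$, it satisfies $|h'-\varphi'|\le e^{-K/2}$ on $[T,1]$.

Define the tail measure $\nu_\rho=\sum_{\lambda_i\le T}\chi(\lambda_i)\delta_{\lambda_i}$. The identity $\varphi=h+\chi\varphi+(1-\chi)(\varphi-\psi)$ and (3) give

$$\Big|\Phi(\rho)-\operatorname{tr}h(\rho)-\int\varphi\,d\nu_\rho\Big|=O(dKe^{-K})\le W/N.\tag{4}$$

### B. The tail interval

Measure $\operatorname{tr}e^{-\rho/T}$. Set $\xi=0$ if the result is at most $0.2$, and $\xi=1$ otherwise. If $\xi=0$, there is no eigenvalue in $[0,T]$, and we put $J_{\rm tail}=\{0\}$. If $\xi=1$, some eigenvalue is at most $T\log(10d)\le KT$.

When $\xi=1$, measure each $\operatorname{tr}g_j(\rho)$, obtaining $\hat g_j$. Call a nonnegative measure $\nu$ on $[0,T]$ *feasible* if

$$\Big|\int(x/T)^j\,d\nu-\hat g_j\Big|\le\frac12\qquad(0\le j\le K).$$

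Let $J_{\rm tail}$ be the range of $\int\varphi\,d\nu$ over feasible $\nu$. Its endpoints are the values of two linear programs. If no measure is feasible, the round is skipped.

When the measurements are accurate, $\nu_\rho$ is feasible by (3). Every feasible $\nu$ then satisfies

$$\Big|\int x^j\,d(\nu-\nu_\rho)\Big|\le T^j\qquad(0\le j\le K).\tag{5}$$

### C. The bulk interval

The error in estimating $\operatorname{tr}h(\rho)$ is governed by

$$V=\operatorname{Var}\varphi'(\max\{\lambda_I,T\}),\qquad G=W/N+\xi t^\alpha .$$

Treating $\lambda_i>t$ and $\lambda_i\le t$ separately, and using $Nt\ge1$, we have

$$\max_i(t+\lambda_i)^{\alpha-1}=O(W_1+\xi Nt^\alpha)=O(NG).\tag{6}$$

We first estimate $G$ within a constant factor. Put $a=1+p(\alpha-2)$, fix an integer $\ell>\max\{a,1\}$, and let $c_\ell=\min_{[1/2,1]}\pi_\ell$. For each dyadic $s\in[2t,1]$, measure $\operatorname{tr}\pi_\ell(\rho/s)$ to accuracy $c_\ell/3$. Let $\hat m_s$ be the result if it is at least $2c_\ell/3$, and zero otherwise. Then $(s/2,s]$ contains $O(\hat m_s)$ eigenvalues, and $\hat m_s\le2\operatorname{tr}\pi_\ell(\rho/s)$. Set

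$$\hat W=\Big(\sum_s\hat m_ss^a+\xi Nt^{a+1}\Big)^{1/p},\qquad \hat G=\hat W/N+\xi t^\alpha .$$

Since $C(t)\le\xi Nt^2$, we have $W=O(\hat W)$. Conversely, $\sum_ss^a\pi_\ell(\lambda/s)=O(\lambda(\lambda+t)^{a-1})$, so $\hat W=O(W+\xi Nt^\alpha)$. For $p=2$, this last step uses $\sqrt Nt^{\alpha-1}\le Nt^\alpha+t^{\alpha-2}\le Nt^\alpha+W$. Hence $\hat G=\Theta(G)$.

Now draw $O(\log(N/\vartheta))$ outcomes $Z$ for the function $h$. Let $Z_-$ and $Z_+$ be their lower and upper quartiles. For a sufficiently large constant $A'$, set

$$J_{\rm bulk}=[\,Z_--K^{A'}\hat G,\ Z_++K^{A'}\hat G\,].$$

**Lemma 5 (One round).** *A round uses $O(NK\log(N/\vartheta))$ copies. With probability at least $1-\vartheta/N^2$, all its measurements are accurate and*

$$\Phi(\rho)-\int\varphi\,d\nu_\rho\in J_{\rm bulk},\qquad \int\varphi\,d\nu_\rho\in J_{\rm tail},\qquad |J_{\rm bulk}|\lesssim\sqrt{V/N}+G .$$

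We call such a round *good*. In a good round, $\Phi(\rho)\in J$.

*Proof.* There are $O(K)$ measurements, and it remains to treat $J_{\rm bulk}$. Apply Lemma 1(ii). By (6), the centered summands of $Z_1$ are bounded by some $b_*\lesssim NG$.

If $\mathbb EZ_1^2\ge(10b_*/N)^2$, the Berry–Esseen theorem gives $\Pr[Z_1\le0]\ge0.4$. Otherwise Chebyshev's inequality gives $\Pr[Z_1\le20b_*/N]\ge3/4$. Also $|Z_2|\lesssim G$ except with probability $1/16$. So $Z\le\operatorname{tr}h(\rho)+K^{O(1)}G$ with probability at least $1/3$, and likewise in the other direction. Hoeffding's inequality and (4) give the first inclusion.

For the length, compare $F'(\lambda_i)$ with $\varphi'(\max\{\lambda_i,T\})$. For $\lambda_i>T$ they differ by at most $2e^{-K/2}\le W/\sqrt N$. For the remaining indices, of total weight at most $\xi NT^2$, they differ by $\lesssim t^{\alpha-1}$. Thus the root-mean-square error of $Z$ is $\lesssim\sqrt{V/N}+G$. By Chebyshev's and Hoeffding's inequalities, both quartiles lie within three times this error of $\operatorname{tr}h(\rho)$, except with probability $\vartheta/N^3$. ∎

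## VI. Optimality on every state

### A. Indistinguishable spectra

The first lemma allows perturbations that are not Hermitian.

**Lemma 6 (Dominated perturbations).** *Let $X=\operatorname{diag}(x)$ with all $x_i>0$. Let $\Delta$ be a complex matrix with $|\Delta_{ij}|\le\sqrt{v_iv_j}$, where $v_i\ge0$. If $q=\sum_iv_i^2/x_i\le1/2$, then $\|P_{X+\Delta}-P_X\|\le\sqrt{2q}$.*

*Proof.* For any matrix $X'$, let $R_{X'}=e^{-\operatorname{tr}X'}\bigoplus_kX'^{\otimes k}/k!$. Summing over $k$ gives

$$\operatorname{tr}\big[R_X^{-1/2}R_{X+\Delta}R_X^{-1/2}R_{X+\Delta'}^\dagger\big]=\exp\sum_{i,j}\frac{\Delta_{ij}\overline{\Delta'_{ij}}}{\sqrt{x_ix_j}} .$$

Let $\bar R$ be the average of $R_{X+D\Delta D^\dagger}$ over uniformly random diagonal unitaries $D$. Conjugation preserves the spectrum, so $P_{X+\Delta}(Y)=\operatorname{tr}[\Pi_Y\bar R]$. By Hölder's inequality and $\operatorname{tr}R_X=1$,

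$$\|P_{X+\Delta}-P_X\|^2\le\big\|R_X^{-1/4}(\bar R-R_X)R_X^{-1/4}\big\|_2^2=\mathbb E\exp\Big(\sum_{i,j}\frac{|\Delta_{ij}|^2\omega_i\bar\omega_j}{\sqrt{x_ix_j}}\Big)-1,$$

where the $\omega_i$ are independent uniform phases.

Every monomial in the phases has expectation 0 or 1. Replacing $|\Delta_{ij}|^2$ by $v_iv_j$ can therefore only increase the right side. The exponent becomes $|\Sigma|^2$ with $\Sigma=\sum_iv_i\omega_i/\sqrt{x_i}$. The multinomial theorem gives $\mathbb E|\Sigma|^{2k}\le k!\,q^k$, so the right side is at most $\sum_{k\ge1}q^k\le2q$. ∎

We also use the Steinitz lemma in the following form [20]. Vectors of norm at most 1 in a $K$-dimensional real normed space, with sum zero, can be ordered so that all partial sums have norm at most $K$.

**Lemma 7 (Moment matching for fixed spectra).** *Let $a,b\in[0,\tau]^m$, and let $K\ge\max\{1,\log m\}$ be any integer. If $|p_j(a)-p_j(b)|\le\tau^j$ for $1\le j\le K$, then*

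$$\|P_{na}-P_{nb}\|=O\Big(K^{5/2}\,\tau\sqrt{\frac n{p_1(a)+\tau}}\Big).$$

*Proof.* By rescaling, take $n=1$. Put $\mu=p_1(a)$ and $\delta=K^{5/2}\tau/\sqrt{\mu+\tau}$. We may assume that $\delta$ is below a small constant. If $\mu\le100K\tau$, both laws are within $O(K\tau)=O(\delta^2)$ of the point mass at the empty diagram. So assume $\mu>100K\tau$.

*Step 1: a heavy list absorbs complex eigenvalues.* Let $x$ be a list in $[0,\tau]$ with sum at least $\mu/4$. We construct a probability measure $Q$ such that

$$\|Q*P_z-P_x\|=O(\delta)\quad\text{for all }z\in\mathbb C^{K+1}\text{ with }\max_l|z_l|\le40K\tau.\tag{7}$$

Split the nonzero entries of $x$ into $K+1$ groups whose sums differ by at most $\tau$. Each sum is at least $\mu/(10K)$. Let $X$ be the diagonal matrix of group $l$, let $w$ be its trace, and let $e$ be the unit vector with entries $\sqrt{x_i/w}$. Put

$$\Delta=(z_l-X)\,ee^{\mathsf T}.$$

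The matrix $X+\Delta$ maps $e$ to $z_le$ and agrees with $X$ on $e^\perp$. Its eigenvalues are therefore $z_l$ and the eigenvalues $x'$ of the compression of $X$ to $e^\perp$. The list $x'$ is nonnegative and does not depend on $z_l$.

Lemma 6 applies with $v_i=41K\tau x_i/w$, for which $q=(41K\tau)^2/w=O(\delta^2/K^2)$. It gives $\|P_{x'}*P_{z_l}-P_X\|=O(\delta/K)$. Let $Q$ be the convolution of the $K+1$ measures $P_{x'}$. By (1), the total error is at most $(1+O(\delta/K))^{K+1}-1=O(\delta)$, which proves (7).

*Step 2: ordering the exchanges.* The vectors $\big((a_i^j-b_i^j)/\tau^j\big)_{1\le j\le K}$ have maximum norm at most 1, and so does their sum. Subtract their mean and apply the Steinitz lemma. After reordering, every run of consecutive indices satisfies

$$\Big|\sum_i(a_i^j-b_i^j)\Big|\le(4K+2)\tau^j\le6K\tau^j\qquad(1\le j\le K).\tag{8}$$

Cut the indices into two runs, each with $a$-sum at least $\mu/2-\tau$. By (8), the $a$-sum and the $b$-sum of each run are at least $\mu/4$. It suffices to change one run from $a$ to $b$ at cost $O(\delta)$ while the other is held fixed. Let $x$ be the fixed run, and take $Q$ from Step 1.

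*Step 3: exchanging one eigenvalue at a time.* Label the changing run $1,\dots,k$. For $0\le l\le k$, choose $z^{(l)}\in\mathbb C^K$ with

$$p_j(z^{(l)})=\sum_{i\le l}(a_i^j-b_i^j)\qquad(1\le j\le K).$$

Newton's identities determine the elementary symmetric polynomials of such a list. By (8) and induction, the $j$th one has modulus at most $(6K\tau)^j$. Hence every entry of $z^{(l)}$ has modulus at most $12K\tau$.

The lists $y=(z^{(l-1)},a_l)$ and $y'=(z^{(l)},b_l)$ have the same first $K$ power sums. All symmetric polynomials of degree at most $K$ therefore agree on them. So the entire function

$$\zeta\longmapsto Q*(P_{\zeta y}-P_{\zeta y'})$$

vanishes to order at least $K+1$ at zero. By (7), its norm is $O(\delta)$ on $|\zeta|\le3$. The Schwarz lemma bounds its norm at $\zeta=1$ by $O(3^{-K}\delta)$.

Put $H_l=Q*P_{z^{(l)}}*P_{(b_1,\dots,b_l,a_{l+1},\dots,a_k)}$. By (1), $\|H_l-H_{l-1}\|=O(3^{-K}\delta)$. Since $k\le m\le e^K$, we get $\|H_k-H_0\|=O(\delta)$. By (7), $H_0$ is within $O(\delta)$ of $P_{(x,a_1,\dots,a_k)}$, and $H_k$ is within $O(\delta)$ of $P_{(x,b_1,\dots,b_k)}$. ∎

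### B. Comparison with the lower bound

Fix a good round and $n\ge1$. Put $L=N/n$ and assume that $L$ exceeds a sufficiently large fixed power of $K$. Write

$$\mathcal B=\mathcal B_n(\rho),\qquad D=\operatorname{diam}\Phi(\mathcal B),\qquad M=\operatorname{tr}\rho^\alpha,\qquad \alpha_0=\min\{\alpha,1\}.$$

**Lemma 8 (The tail is unresolved).** *There is $\tau\in[tL^{1/4},1/2]$ with the following property. Replace the eigenvalues of $\rho$ in $[0,\tau]$ by equally many numbers in $[0,\tau]$, changing $p_j$ by at most $\tau^j$ for $1\le j\le K$. Then the normalized list is the spectrum of a state in $\mathcal B$.*

*Proof.* We have $\kappa(t)\le4\sum_s(C(s)+s)/s^2$, where $s$ ranges over the $O(K)$ dyadic scales in $[t,1]$. By (2), some such $s$ satisfies $C(s)+s\gtrsim Ns^2$. In particular $s\lesssim N^{-1/2}$. Set $\tau=sL^{1/4}$, so that $\tau\sqrt n\lesssim L^{-1/4}$.

Let $y$ be the modified list. Lemma 7 and (1) give

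$$\|P_{ny}-P_{n\rho}\|\lesssim\tau\sqrt{n/(Ns^2)}=L^{-1/4}.$$

The sum of $y$ is within $\tau$ of 1. By Lemma 6 with $\Delta$ proportional to $X$, normalization changes the law by at most $\tau\sqrt{2n}$. For large $L$, the total is at most $1/20$. ∎

Next we show that each statistical error of the algorithm is much smaller than $D$.

**Lemma 9 (Statistical errors).** *We have $\sqrt{V/N}+G+\xi tM\lesssim L^{-\alpha_0/8}D$.*

*Proof.* We use the fact that a function with second derivative at least $b$ on an interval of length $u$ oscillates by at least $bu^2/8$ there.

*(a) The terms with $\xi$.* Suppose $\xi=1$, and choose $i$ with $\lambda_i\le KT\le\tau/4$. By Lemma 8, $\sigma_u=(1-u)\rho+u|i\rangle\langle i|$ lies in $\mathcal B$ for $0\le u\le\tau/3$. On $[\tau/6,\tau/3]$, the second derivative of $\Phi(\sigma_u)$ is at least $c\tau^{\alpha-2}$. Hence $\tau^\alpha=O(D)$.

For $\alpha\ne1$, we also have $\operatorname{tr}\sigma_{\tau/3}^\alpha=(1-\tau/3)^\alpha M+O(\tau^\alpha)$, so $\tau M=O(D)$. For $\alpha=1$, the same holds because $M=1$. Therefore

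$$\xi(t^\alpha+tM)=O(L^{-\alpha_0/4}D).$$

*(b) The term $W_1/N$.* Eigenvalues at most $t$ contribute $O(\xi t^\alpha)$, by (2).

For dyadic $s\in[2t,1]$, let $E$ be the set of indices with $s/2<\lambda_i\le\min\{s,3/4\}$. Suppose that it is nonempty, with total weight $w$. Then $w\le Ns^2$, and $E$ contributes $O(ws^{\alpha-2}/N)$. Put

$$|e\rangle=\sum_{i\in E}\sqrt{\lambda_i/w}\,|i\rangle,\qquad \sigma_u=(1-u)\rho+u|e\rangle\langle e|,\qquad 0\le u\le u_0=c\sqrt{w/n}.$$

Apply Lemma 6 on the support of $\rho$, with $X=n\rho$ and $v_i=nu\lambda_i(1+\mathbf 1_{i\in E}/w)$. Here $q\le5nu^2/w$, so $\sigma_u\in\mathcal B$.

The state $\sigma_u$ is block diagonal, and the block outside $E$ contributes a convex function of $u$ to $\Phi$. On the block $E$, the spectrum lies in $[s/4,s+u_0]$. The direction $|e\rangle\langle e|-\rho$ has Hilbert–Schmidt norm at least $1/4$ on that block, as its expectation in $|e\rangle$ shows. The Hessian of $\operatorname{tr}\varphi$ has the divided differences of $\varphi'$ as its eigenvalues. Using $u_0\le s\sqrt L$, we obtain

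$$D\ge c\,u_0^2\min_{[s/4,\,s+u_0]}\varphi''\ge c\,L^{\min\{\alpha,2\}/2}\,\frac{ws^{\alpha-2}}N .$$

An eigenvalue above $3/4$ contributes $O(1/N)$. Moving weight $c/n$ from it to another eigenvalue stays in $\mathcal B$, because $\|P_x-P_{x'}\|\le2|x-x'|$ for single nonnegative entries. This move changes $\Phi$ by $\Omega(1/n)$, so the contribution is $O(D/L)$.

Summing over the $O(K)$ scales gives $W_1/N\lesssim L^{-\alpha_0/4}D$.

*(c) The term $\sqrt{V/N}$.* Assume $V>0$. Let $f_i$ be $\varphi'(\max\{\lambda_i,T\})$ minus its mean, and put $b_*=\max_i|f_i|$. By (6), (a) and (b), $b_*/N\lesssim L^{-\alpha_0/4}D$.

Let $\theta=\min\{c/\sqrt{nV},1/b_*\}$. The numbers $\lambda_i(1+\theta f_i)$ form a spectrum, and Lemma 6 with $q=n\theta^2V$ places it in $\mathcal B$. By convexity,

$$D\ge\theta\operatorname{Cov}(f_I,\varphi'(\lambda_I))\ge\theta V.$$

The last inequality holds because $(f_i-f_j)(\varphi'(\lambda_i)-\varphi'(\lambda_j))\ge(f_i-f_j)^2$. Hence $V/N=O(D^2/L+Db_*/N)\lesssim L^{-\alpha_0/4}D^2$.

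*(d) The term $W_2/N$ for $\alpha>2$.* Let $\Lambda$ be a median of $x=\max\{\lambda_I,T\}$. Then $W_1\gtrsim\Lambda^{\alpha-2}$ and $N\ge\kappa(t)\ge1/(8\Lambda^2)$. Pointwise,

$$x^{\alpha-2}\le\Lambda^{\alpha-2}+|x^{\alpha-1}-\Lambda^{\alpha-1}|/\Lambda .$$

A median is within one standard deviation of the mean. Taking $L^2$ norms therefore gives $W_2\lesssim W_1+\sqrt{NV}$, and (b) and (c) apply. ∎

It remains to turn solutions of the linear program into states of the same dimension $d$.

**Lemma 10 (Rounding).** *Suppose $\xi=1$. For every feasible $\nu$ there is $\sigma\in\mathcal B$ with*

$$\Big|\Phi(\sigma)-\Phi(\rho)-\int\varphi\,d(\nu-\nu_\rho)\Big|\lesssim L^{-\alpha_0/8}D.$$

*Proof.* Let $a$ be the list of the $m$ eigenvalues of $\rho$ in $[0,T]$. The measure $\nu'=\nu-\nu_\rho+\sum_i\delta_{a_i}$ is nonnegative, since $\chi\le1$. By (5), its total mass is within 1 of $m$.

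By Carathéodory's theorem, some nonnegative measure with at most $K+2$ atoms has the same integrals of $1,x,\dots,x^K,\varphi$ as $\nu'$. Round its weights down to integers. Then delete one point or append zeros, as needed, to obtain a list $b\in[0,T]^m$.

These steps remove mass at most $K+3$, and zeros affect neither $\varphi$ nor $p_j$ for $j\ge1$. Hence

$$|p_j(b)-p_j(a)|\le(K+4)T^j\le\tau^j\qquad(1\le j\le K).$$

Let $y$ be the spectrum of $\rho$ with $a$ replaced by $b$. For the same reason,

$$\Big|\sum_i\varphi(y_i)-\Phi(\rho)-\int\varphi\,d(\nu-\nu_\rho)\Big|\le(K+3)\max_{[0,T]}|\varphi|\lesssim t^\alpha .$$

By Lemma 8, the normalization $\sigma$ of $y$ lies in $\mathcal B$. Since $|p_1(y)-1|\lesssim t$, normalization changes $\sum_i\varphi(y_i)$ by $\lesssim t(M+D)$. For $\alpha\ne1$, this follows from homogeneity and $|\Phi(\sigma)|=O(M)+D$. For $\alpha=1$, it follows from $|\Phi(\sigma)|\le\log d$. Lemma 9 and $t\lesssim L^{-1/2}$ finish the proof. ∎

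### C. Proof of Theorem 3

By Lemma 5, all rounds are good with probability at least $1-\vartheta$. In that case the output is within $\varepsilon$ of $S_\alpha(\rho)$.

Take $n=n^*(\rho,(1-\gamma)\varepsilon)$, and consider a good round with $L=N/n$ large. By Lemma 5, each point of $J$ is within $|J_{\rm bulk}|$ of $\Phi(\rho)+\int\varphi\,d(\nu-\nu_\rho)$ for some feasible $\nu$. If $\xi=0$, it is within $|J_{\rm bulk}|$ of $\Phi(\rho)$. Lemmas 9 and 10 then give

$$J\subseteq[\,\inf\Phi(\mathcal B)-\gamma'D,\ \sup\Phi(\mathcal B)+\gamma'D\,],\qquad \gamma'=K^{O(1)}L^{-\alpha_0/8}.$$

The entropies of $\mathcal B$ span at most $2(1-\gamma)\varepsilon$. The two margins add $O(\gamma'\varepsilon)$ to this length. That is immediate for $\alpha=1$. For $\alpha\ne1$, it follows from

$$\frac{D}{\inf_{\mathcal B}|\Phi|}\le e^{2|\alpha-1|\varepsilon}-1=O(\varepsilon).$$

So a good round stops whenever $N\ge n(K/\gamma)^{A''}$, for a suitable constant $A''$.

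By Lemma 2 and Ref. [2], $n\le(2d/\varepsilon)^{O(1)}$. The stopping condition thus holds for all

$$N\ge N_1=n\big(\gamma^{-1}\log(2d/\varepsilon)\big)^{O(1)}.$$

The rounds up to size $2N_1$ form a geometric sum that satisfies the claimed bound. For $N\ge N_1$, the round of size $2N$ is run with probability at most $N^{-2}$. These later rounds add $O(\log(2d)\log(1/\vartheta))$ expected copies. ∎

## VII. Impact of the certified tail

We now take $\alpha=1$. Here $V\lesssim1$, and the Cauchy–Schwarz inequality gives $W\le\sqrt{\kappa(t)}\le\sqrt N$. In a good round, therefore, $|J_{\rm bulk}|\lesssim N^{-1/2}$ and $T\lesssim N^{-1/2}$. Every feasible measure has mass at most $d+1$. We will use

$$|x\log x|\le\ell x+e^{-\ell}\qquad(0\le x\le1,\ \ell>0).\tag{9}$$

### A. States with a negligible tail

Suppose that $C(\hat\lambda)\le\varepsilon/\ell$, where $\ell=\log(8d/\varepsilon)$. The cutoff used in Ref. [1] has this property. Once $T\le\hat\lambda$, (5) and (9) give $|J_{\rm tail}|\le5\varepsilon/4+\ell T$. The algorithm therefore uses

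$$\tilde O(\hat\lambda^{-2}+\varepsilon^{-2})$$

copies at constant failure probability. The bound of Ref. [1] is the product of these two terms.

### B. States with few distinct eigenvalues

Fix distinct $a_1,\dots,a_k>0$ and rational weights $w_l>0$ with $\sum_lw_l=\sum_lw_la_l=1$. Let $\rho_r$ have eigenvalue $a_l/r$ with integer multiplicity $w_lr$, in dimension $d\ge2r$. Constants in this subsection may depend on the $a_l$, the $w_l$ and $\varepsilon$.

**Theorem 11.** *For every sufficiently small constant $\varepsilon$, $\mathrm{OPT}(\rho_r,\varepsilon)=\tilde\Theta(r^{2-2/(2k+1)})$, and the algorithm attains this bound.*

*Proof.* Let $R(y)=\prod_l(y-a_l)^2$. Let $H$ be the polynomial of degree below $2k$ that matches $\log y$ and its derivative at each $a_l$. The Hermite remainder formula gives

$$H(y)-\log y=R(y)\int_0^\infty\frac{dv}{(y+v)\prod_l(a_l+v)^2}.\tag{10}$$

*Upper bound.* By (9) and (10), $\varphi(x)$ differs from the polynomial $x(H(rx)-\log r)$ by $O(KxR(rx)+e^{-K})$. The nonnegative polynomial $xR(rx)$ vanishes on the support of $\nu_\rho$. Applying (5) to both polynomials gives

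$$|J_{\rm tail}|\lesssim T+r^{2k}T^{2k+1}.$$

This is below $\varepsilon$ once $N$ exceeds $r^{4k/(2k+1)}$ by a polylogarithmic factor.

*Lower bound.* Add a new positive level $a_0$ with a small fixed weight. The map $(w_l,a_l)_{l\le k}\mapsto(\sum_lw_la_l^j)_{1\le j\le2k}$ has an invertible Jacobian. Indeed, a polynomial of degree at most $2k$ with a zero at $0$ and $k$ further double zeros vanishes identically. So the old levels and weights can be adjusted to preserve these $2k$ moments.

The integral of $yH(y)$ is then unchanged. The right side of (10) is nonnegative, vanishes at the original levels, and is positive at $a_0$. Hence the entropy increases by a positive constant.

Round the multiplicities down, and restore the trace with one eigenvalue of size $O(1/r)$. For large $r$, this gives a state of rank at most $2r$ with a constant entropy gap from $\rho_r$. The power sums of the two states differ by $O(1/r)^j$ for $j\le2k$, and by at most $r\cdot O(1/r)^j$ for all $j$. Lemma 7 applies with $\tau=O(r^{-1+1/(2k+1)})$, and Lemma 2 gives $\mathrm{OPT}=\tilde\Omega(\tau^{-2})$. ∎

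The maximally mixed state is easier still, because the constraint with $j=0$ uses the known dimension. The inequality $0\le y\log y-(y-1)\le(y-1)^2$ at $y=dx$, together with (5), gives

$$|J_{\rm tail}|=O(1/d+T\log d+dT^2).$$

So $\tilde O(d)$ copies suffice. Comparing with a flat state of rank $\lfloor d/2\rfloor$, Lemma 7 with $\tau=O(d^{-1/2})$ shows that $\tilde\Omega(d)$ are needed. This completes Table I.

All these states have rank $r$. Their minimum nonzero eigenvalues and their spectral cutoffs in the sense of Ref. [1] are all of order $1/r$. Yet their optimal costs differ polynomially. For large $r$ and $d$ polynomial in $r$, the algorithm stops while every eigenvalue still lies below its cutoff $t$.

## VIII. Conclusion

For the von Neumann and Rényi entropies, the cost of a state is determined by the spread of entropies among the spectra indistinguishable from its own. A two-stage algorithm attains this cost without prior information, up to polylogarithmic factors and a small slack in the accuracy.

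Several questions remain. We have not optimized the logarithmic overhead, and we do not know whether the slack can be removed for every $\varepsilon$. We count copies only and use collective measurements, so an implementation by quantum singular value transformation at the same cost would be useful. Instance-optimal algorithms for purified-query access and for the relative entropy are also natural next steps.

## Appendix A: Proof of Lemma 1

### 1. Variance decomposition

We use the quantum Hoeffding decomposition [7] in the form of Ref. [3, Lemmas 4.1 and 4.2]. The observable for $F$ equals $\operatorname{tr}F(\rho)+\sum_{m=1}^NZ^{(m)}$, and the terms are orthogonal in the state $\rho^{\otimes N}$. The term $Z^{(1)}$ is the centered average of $F'(\rho)$ over the copies. The second moments satisfy

$$v_m:=\operatorname{tr}[\rho^{\otimes N}(Z^{(m)})^2]\le\binom Nm^{-1}\operatorname{tr}[\rho^{\otimes m}D_m^2\bar C_m^2].$$

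Here $\bar C_m$ averages the $m$-cycles on $m$ copies. The operator $D_m$ is diagonal in the product eigenbasis, with entries $F'[\lambda_{i_1},\dots,\lambda_{i_m}]/m$, where brackets denote divided differences. Ref. [3] writes these entries as simplex averages, which are equal to them by the Hermite–Genocchi formula.

Let $\mathrm{st}(\mathbf i)=\prod_l(1+\#\{k<l:i_k=i_l\})$ be the number of permutations fixing the tuple $\mathbf i$. Then $\langle\mathbf i|\bar C_m^2|\mathbf i\rangle\le\mathrm{st}(\mathbf i)/(m-1)!$. Since $N!/(N-m)!\ge(N/e)^m$,

$$v_m\le\Big(\frac eN\Big)^m\sum_{\mathbf i}\mathrm{st}(\mathbf i)\,\lambda_{i_1}\cdots\lambda_{i_m}\,F'[\lambda_{i_1},\dots,\lambda_{i_m}]^2.\tag{A1}$$

### 2. Divided differences

Cauchy's estimate on the circle of radius $Ns/5$ gives $|F-h|\le Bs^\beta2^{-N}$ on $|z|\le Ns/50$. This disc contains $|z|\le4$, because $Ns\ge K^{10}/8$. Hence $|F'-h'|\le B2^{-N}$ on $[0,1]$. The bias is at most $dB2^{-N}$, which is negligible in both parts of the lemma.

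Fix $m\le N$ and nodes $x_1,\dots,x_m\in[0,1]$. Put $r_0=ms/200$ and $r_1=2r_0+2\max_lx_l\le Ns/50$. Integrate along the boundary of

$$\{|z|\le r_0\}\cup\{|\arg z|\le1/K,\ |z|\le r_1\}.$$

On this contour, $|z-x_l|\ge(|z|+x_l)/(3K)$ and $|F(z)|\le2Be^m(s+|z|)^\beta$. Also $\oint|dz|/|z|=O(K)$. Cauchy's formula and integration by parts give

$$F'[x_1,\dots,x_m]=\frac1{2\pi i}\oint F(z)\Big(\sum_l\frac1{z-x_l}\Big)\prod_l\frac1{z-x_l}\,dz .$$

Therefore

$$|F'[x_1,\dots,x_m]|\le B\,O(K)^{m+2}\max_{r_0\le r\le r_1}\frac{(s+r)^\beta}{\prod_l(r+x_l)}.\tag{A2}$$

For $m=1$ and $\beta=\alpha$, this is the stated bound on $F'$.

### 3. Summation

For any values of the earlier indices,

$$\sum_{i_l}\big(1+\#\{k<l:i_k=i_l\}\big)\frac{\lambda_{i_l}}{(ms+\lambda_{i_l})^2}\le\sum_i\frac{\lambda_i}{(s+\lambda_i)^2}+\frac m{ms}=\kappa(s).\tag{A3}$$

For $\beta=0$, insert (A2) into (A1) and sum over $i_m,\dots,i_1$ using (A3). This gives $v_m\le O(K)^{2m+4}(\kappa(s)/N)^m$. These bounds sum to $O(K^{-4})$, which proves (i).

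Now let $\beta=\alpha$ and $m\ge2$. By symmetry, we may take $x_1$ to be a largest node, at the cost of a factor $m$. For $r_0\le r\le r_1$,

$$\frac{(s+r)^\alpha}{(r+x_1)(r+x_2)}\le O(1)^m\times\begin{cases}(s+x_1)^{\alpha/2-1}(s+x_2)^{\alpha/2-1},&\alpha\le2,\\(s+x_1)^{\alpha-2},&\alpha>2.\end{cases}$$

Sum over $i_m,\dots,i_3$ using (A3), and then over $i_2$ and $i_1$. We obtain

$$v_m\le B^2\,O(K)^{2m+4}\Big(\frac{\kappa(s)}N\Big)^{m-2}\frac{W(s)^2}{N^2},$$

so $\sum_{m\ge2}v_m\lesssim W(s)^2/N^2$.

Finally, the observable for $F$ is a combination of permutations, so it commutes with the permutation-invariant operator $Z^{(1)}$. The two therefore have a joint distribution. Let $Z_1$ be the value of $Z^{(1)}$, and let $Z_2=Z-\operatorname{tr}h(\rho)-Z_1$. Then $\mathbb EZ_2^2$ equals $\sum_{m\ge2}v_m$ plus the squared bias, which proves (ii). ∎
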